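\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\tilde{b}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\limdist}{\xrightarrow{d}}
\newcommand{\eqdist}{\stackrel{d}{=}}

\title{Queueing networks with a single shared server:\\
A short proof of the heavy-traffic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an open network with Poisson arrivals and Markovian routing, in which one server attends the queues cyclically and gives each of them gated service. A theorem of Boon, Van der Mei and Winands states that, in heavy traffic, the scaled stationary queue-length vector at polling instants converges to a fixed vector times a gamma random variable. We give a short, self-contained proof that uses no limit theory of branching processes. It assumes that the service times have positive means and finite second moments, and that the total switch-over time has a positive, finite mean. If the switch-over times also have finite second moments, the same method yields the heavy-traffic limit of the mean waiting times.
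\end{abstract}

\section{Introduction}

This paper concerns a gated polling system in which a customer who has been served may join another queue instead of leaving. The model was analyzed by Sidi et al.\ \cite{sidi}, and it has the branching structure described by Resing \cite{resing}. Boon et al.\ \cite[Theorem 1]{bmw} found that, as the load $\rho$ tends to one, the queue lengths at a polling instant, multiplied by $1-\rho$, converge to a gamma distribution on a ray. They omit the proof and refer to the framework of Van der Mei \cite{mei07}. In \cite{roving} they return to the model with renewal arrivals, and treat the Poisson case in an appendix. For systems without routing, heavy-traffic (HT) limits have also been obtained from diffusion limits \cite{coffman} and from moment calculations \cite{mei00}.

The framework of \cite{mei07} rests on a limit theorem of Quine \cite[Theorem 4]{quine} for nearly critical multi-type branching processes with immigration. To apply that theorem one determines the eigenvectors of the mean offspring matrix, the derivative of its maximal eigenvalue with respect to $\rho$, and a weighted sum of second derivatives of the offspring generating functions of a whole cycle. Abidini et al.\ \cite{abidini} carry out these steps in detail for a related model.

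Our main contribution is a direct proof that needs neither Quine's theorem, nor the eigenvalue derivative, nor the second derivatives. We evaluate the queue-length generating functions at the transforms of the \emph{total} service times. The routing probabilities then cancel, which leaves an exact identity in one variable $s$. Letting $s\downarrow0$ in this identity gives tightness. The triangle inequality shows that every limit lies on a ray. Taking $s=(1-\rho)t$ in the same identity gives the differential equation of the gamma transform. Beyond calculus, we use only Fatou's lemma and the basic properties of weak convergence and Laplace transforms. As a by-product, for switch-over times with finite second moments, we prove the HT limit of the mean waiting times, which is derived in \cite[Theorem 2]{bmw} from an averaging principle.

Several ingredients are borrowed. Taking HT limits in a stationary equation for exponential test functions is the method of Braverman et al.\ \cite{bar} and of Hurtado-Lange and Maguluri \cite{transform}. Following the total amount of work is the idea behind the pseudo-conservation laws of \cite{boxma,sidi}. The factorization of the mean matrix into one matrix per visit, and its invariant vectors, belong to the branching approach; see \cite{mei07} and \cite[Lemmas 1 and 2]{abidini}. Our use of the triangle inequality is the classical contraction argument for a stochastic matrix with a positive column.

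Section \ref{model} contains the assumptions and notation. The limit theorem is stated and proved in Section \ref{analysis}. Section \ref{waiting}, which that proof does not use, deals with the mean waiting times.

\section{Model description}\label{model}

The network has queues $Q_1,\dots,Q_N$, with indices taken modulo $N$. The external arrivals at $Q_i$ form a Poisson process of rate $\lambda_i\ge0$, and not all rates are zero. A service time $B_i$ at $Q_i$ has mean $b_i>0$ and a finite second moment. During a visit to $Q_i$ the server serves, in order of arrival, exactly the customers it found there. It then moves to $Q_{i+1}$, which takes a time $R_i$ with mean $r_i$. We assume that $r:=\sum_i r_i$ is positive and finite. A customer served at $Q_i$ immediately joins $Q_j$ with probability $p_{i,j}$ and departs with probability $p_{i,0}$. The network is open, meaning that the powers of $P=(p_{i,j})_{i,j=1}^N$ tend to zero. Arrival processes, service times, switch-over times and routing decisions are all independent. We write $B_i^*(s):=\E[e^{-sB_i}]$ and $R_i^*(s):=\E[e^{-sR_i}]$.

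Let $\Bt_i$ be the total service time that a customer joining $Q_i$ will receive before leaving the network. Its second moment is finite, since the number of services has a geometrically bounded tail. The means $\bt_i:=\E[\Bt_i]$ and the total arrival rates $\gamma_i$ satisfy
\begin{equation}\label{traffic}
\bt_i=b_i+\sum_{j=1}^N p_{i,j}\bt_j,\qquad
\gamma_i=\lambda_i+\sum_{j=1}^N\gamma_jp_{j,i}.
\end{equation}
Put $\rho_i:=\gamma_ib_i$ and $\rho:=\sum_i\rho_i$. By \eqref{traffic} we also have $\rho=\sum_i\lambda_i\bt_i$. In the HT limit $\lambda_i=\rho\hat\lambda_i$ with $\hat\lambda_i$ fixed, the distributions and routing probabilities do not change, and $\eps:=1-\rho$ decreases to zero. A hat denotes the value of a quantity at $\rho=1$, so $\sum_i\hat\rho_i=\sum_i\hat\lambda_i\bt_i=1$. Define
\[
\bt^{(k)}:=\frac{\sum_i\lambda_i\E[\Bt_i^k]}{\sum_i\lambda_i},\qquad
\sigma^2:=\frac{\bt^{(2)}}{\bt^{(1)}}=\sum_{i=1}^N\hat\lambda_i\E[\Bt_i^2].
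\]

For $\rho<1$ the system is stable \cite{sidi}, and as in \cite{bmw} we consider it in steady state. Let $X^i=(X^i_1,\dots,X^i_N)$ be the vector of queue lengths when a visit to $Q_i$ begins, and let $K_i:=X^i_i$ be the number of customers served in that visit. For $z\in(0,1]^N$ write $z^x:=\prod_jz_j^{x_j}$ and $F_i(z):=\E[z^{X^i}]$. Each of the $K_i$ customers is independently replaced by the external arrivals during its service and, unless it departs, by itself in its next queue. The arrivals during $R_i$ are then added. This gives the standard relation
\begin{equation}\label{motion}
F_{i+1}(z)=R_i^*(\Lambda(z))\,F_i(z_1,\dots,z_{i-1},h_i(z),z_{i+1},\dots,z_N),
\end{equation}
where $F_{N+1}=F_1$ by stationarity, and
\[
\Lambda(z):=\sum_{j=1}^N\lambda_j(1-z_j),\qquad
h_i(z):=B_i^*(\Lambda(z))\Big(p_{i,0}+\sum_{j=1}^Np_{i,j}z_j\Big).
\]
Vectors are rows, except for $\bt:=(\bt_1,\dots,\bt_N)^\top$ and the vector $\theta$ below.

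\section{Heavy-traffic analysis}\label{analysis}

\begin{theorem}[{\cite[Theorem 1]{bmw}}]\label{main}
Under the assumptions of Section \ref{model},
\[
(1-\rho)X^1\limdist\frac{\bt^{(2)}}{2\bt^{(1)}}\,\frac1\delta\;\hat u\;\Gamma(\alpha,1)
\qquad(\rho\uparrow1),
\]
where $\Gamma(\alpha,1)$ has the gamma distribution with shape $\alpha$ and scale $1$, and
\[
u_i:=\lambda_i\sum_{j=i}^N\rho_j+\sum_{j=i}^N\gamma_jp_{j,i},\qquad
\delta:=\sum_{i=1}^N\hat u_i\bt_i,\qquad
\alpha:=2r\delta\,\frac{\bt^{(1)}}{\bt^{(2)}}.
\]
\end{theorem}

Note that $\delta>0$, because $\hat u_i>0$ whenever $\hat\lambda_i>0$. We begin with the identity on which the proof is based. For $s>0$ put
\begin{equation}\label{subst}
z_j:=\E[e^{-s\Bt_j}],\qquad \phi:=\Lambda(z),\qquad
\kappa_i:=\log B_i^*(\phi)-\log B_i^*(s).
\end{equation}
Since $1-z_j\le s\bt_j$, we have $0\le\phi\le\rho s$ and hence $\kappa_i\ge0$. Taylor's theorem for $z_j$ and the mean value theorem for $\log B_i^*$ give, uniformly in $\rho$,
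\begin{equation}\label{expand}
\phi=\rho\big(s-\tfrac12\sigma^2s^2+o(s^2)\big),\qquad
\kappa_i=(b_i+o(1))(s-\phi)\qquad(s\downarrow0).
\end{equation}

\begin{lemma}\label{balance}
For $\rho<1$ and $s>0$, with the notation \eqref{subst},
\begin{equation}\label{identity}
\sum_{i=1}^N\E\big[z^{X^i}(e^{\kappa_iK_i}-1)\big]
=\sum_{i=1}^N\Big(\frac1{R_i^*(\phi)}-1\Big)\E\big[z^{X^{i+1}}\big].
\end{equation}
Moreover,
\begin{equation}\label{first}
\eps\sum_{i=1}^Nb_i\E[K_i]\le\rho r,
\end{equation}
and for each $i$ the family $(\eps X^i)_{\rho<1}$ is tight.
\end{lemma}

\begin{proof}
Conditioning on a customer's first routing decision gives $z_i=B_i^*(s)(p_{i,0}+\sum_jp_{i,j}z_j)$. Hence $h_i(z)=z_ie^{\kappa_i}$, and \eqref{motion} becomes
\[
\E\big[z^{X^i}e^{\kappa_iK_i}\big]=F_{i+1}(z)/R_i^*(\phi).
\]
Sum over $i$ and subtract $\sum_iF_i(z)=\sum_iF_{i+1}(z)$ to obtain \eqref{identity}.

Now fix $\rho$, divide \eqref{identity} by $s$ and let $s\downarrow0$. By \eqref{expand}, the right-hand side tends to $\rho r$, and the nonnegative random variables on the left tend to $\eps b_iK_i$. Fatou's lemma gives \eqref{first}. A queue can only grow while the server is away from it, so $X^i_j$ is stochastically dominated by $K_j$. Thus $\eps\E[X^i_j]\le r/b_j$, which implies tightness.
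\end{proof}

Next we describe the mean effect of a visit when $\rho=1$. Let $a_i$ be the vector with entries $a_{i,j}:=\hat\lambda_jb_i+p_{i,j}$, and let $A_i$ be the identity matrix with its $i$th row $e_i$ replaced by $a_i$. Equation \eqref{traffic} and the definition of $u$ say that
\[
A_i\bt=\bt,\qquad
\hat\gamma_j=\sum_{i=1}^N\hat\gamma_ia_{i,j},\qquad
\hat u_j=\sum_{i=j}^N\hat\gamma_ia_{i,j}.
\]
Therefore the vectors $u^i:=\hat u+\sum_{k<i}\hat\gamma_k(a_k-e_k)$ satisfy
\begin{equation}\label{fluid}
u^1=u^{N+1}=\hat u,\qquad u^i_i=\hat\gamma_i,\qquad
u^iA_i=u^{i+1},\qquad u^i\bt=\delta.
\end{equation}

\begin{lemma}\label{ray}
Every sequence of loads $\rho\uparrow1$ has a subsequence along which, for some finite random variable $T\ge0$,
\[
\eps X^i\limdist Tu^i\qquad(i=1,\dots,N).
\]
\end{lemma}

\begin{proof}
By tightness there is a subsequence along which $\eps X^i\limdist Y^i$ for every $i$. Insert $z_j=e^{-\eps\theta_j}$ in \eqref{motion}, with $\theta\ge0$ fixed. Then $\Lambda(z)\to0$ and $-\eps^{-1}\log h_i(z)\to a_i\theta$, so in the limit $\E[e^{-Y^{i+1}\theta}]=\E[e^{-Y^iA_i\theta}]$. That is, $Y^{i+1}\eqdist Y^iA_i$. In particular,
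\[
Y^1\eqdist Y^1M,\qquad\text{where } M:=A_1\cdots A_N.
\]

The matrix $M$ is nonnegative, with $M\bt=\bt$ and $\hat uM=\hat u$. It also has a positive column. Indeed, choose $k$ with $\hat\lambda_k>0$, so that $a_{i,k}>0$ for all $i$. The $i$th row of $M$ is $a_iA_{i+1}\cdots A_N$, and hence $M_{i,k}\ge a_{i,k}\prod_{l>i}(A_l)_{k,k}>0$. For the norm $\|y\|:=\sum_j|y_j|\bt_j$, the triangle inequality gives
\[
\|yM\|=\sum_j\Big|\sum_iy_iM_{i,j}\Big|\bt_j
\le\sum_i|y_i|\sum_jM_{i,j}\bt_j=\|y\|.
\]
If $y$ has entries of both signs, the term $j=k$ makes this inequality strict.

Put $T:=Y^1\bt/\delta$ and $D:=Y^1-T\hat u$. The map $y\mapsto y-(y\bt/\delta)\hat u$ sends $Y^1$ to $D$ and $Y^1M$ to $DM$, so $D\eqdist DM$. The nonnegative variable $e^{-\|DM\|}-e^{-\|D\|}$ therefore has mean zero. Thus, almost surely, $\|DM\|=\|D\|$ and $D$ does not have entries of both signs. Since $D\bt=0$, this forces $D=0$. Hence $Y^1=T\hat u$, and \eqref{fluid} gives $Y^i\eqdist Tu^i$ for all $i$.
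\end{proof}

It remains to identify the distribution of $T$.

\begin{proof}[Proof of Theorem \ref{main}]
Take a subsequence as in Lemma \ref{ray}. Fix $t>0$ and put $s=\eps t$ in \eqref{subst}. By the definition of $z_j$ and \eqref{expand},
\[
-\frac{\log z_j}{\eps}\to t\bt_j,\qquad
\frac\phi\eps\to t,\qquad
\frac{\kappa_i}{\eps^2}\to b_i\big(t+\tfrac12\sigma^2t^2\big).
\]
Since $u^i\bt=\delta$ and $b_iu^i_i=\hat\rho_i$, the continuous mapping theorem gives
\[
z^{X^i}\limdist e^{-t\delta T},\qquad
\frac1\eps\,z^{X^i}(e^{\kappa_iK_i}-1)\limdist
\hat\rho_i\big(t+\tfrac12\sigma^2t^2\big)Te^{-t\delta T}.
\]
The expectations converge too, because both variables are uniformly bounded for small $\eps$. For the first this is clear. For the second, put $c:=t\bt_i/2$ and note that eventually $z_ie^{\kappa_i}\le e^{-c\eps}$. As $e^x-1\le xe^x$, the variable then lies between $0$ and $\eps^{-1}\kappa_iK_ie^{-c\eps K_i}\le\kappa_i/(c\eps^2)$.

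Divide \eqref{identity} by $\eps t$ and pass to the limit. Using $\sum_i\hat\rho_i=1$, we find
\[
\big(1+\tfrac12\sigma^2t\big)\,\E[Te^{-t\delta T}]=r\,\E[e^{-t\delta T}].
\]
So $L(t):=\E[e^{-t\delta T}]$ satisfies $(1+\frac12\sigma^2t)L'(t)=-r\delta L(t)$ for $t>0$, with $L(0+)=1$. The only solution is $L(t)=(1+\frac12\sigma^2t)^{-\alpha}$, which means that
\begin{equation}\label{law}
T\eqdist\frac{\sigma^2}{2\delta}\,\Gamma(\alpha,1).
\end{equation}
This distribution does not depend on the subsequence. Hence $\eps X^i\limdist Tu^i$ as $\rho\uparrow1$, for every $i$. The case $i=1$ is the theorem.
\end{proof}

\begin{remark}[The constant $\delta$]
Our definition of $\delta$ is that of \cite[Equation (1)]{bmw}. The expanded form printed there contains $\sum_{j=i+1}^N\hat\rho_j$. To agree with the definition, that sum should start at $j=i$.
\end{remark}

\begin{remark}[Zero service times]
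The condition $b_i>0$ is tacit in \cite{bmw} and cannot simply be dropped. Take $N=3$ and $b_1=b_3=0$, and let all customers enter at $Q_1$ and follow the route $Q_1,Q_3,Q_2$. The even and odd cycles then do not interact, so $X^1_1$ and $X^1_2$ are independent. Their scaled limits cannot be positive multiples of one gamma variable.
\end{remark}

\section{Mean waiting times}\label{waiting}

In this section we assume in addition that $\E[R_i^2]<\infty$ for all $i$. Let $T$ be as in \eqref{law}, so that $\E[T]=r$ and $\E[T^2]=r^2+r\sigma^2/(2\delta)$. We first show that \eqref{identity} also yields convergence of moments.

\begin{lemma}\label{moments}
If the switch-over times have finite second moments, then for $i,j=1,\dots,N$,
\[
\eps\E[X^i_j]\to ru^i_j,\qquad
\eps^2\E[K_iX^i_j]\to\hat\gamma_iu^i_j\E[T^2]\qquad(\rho\uparrow1).
\]
\end{lemma}

\begin{proof}
We work along an arbitrary sequence $\rho\uparrow1$ and use the following standard fact. Suppose that finitely many sequences of nonnegative integrable variables converge in distribution to integrable limits, and that the upper limit of the sum of their means is at most the sum of the means of the limits. Then each mean converges, by Fatou's lemma, and so each sequence is uniformly integrable \cite[Theorems 3.4--3.6]{billingsley}.

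By \eqref{first}, this applies to $\eps b_iK_i\limdist\hat\rho_iT$. Since $X^i_j$ is stochastically dominated by $K_j$, the variables $\eps X^i_j$ are uniformly integrable too. This proves the first limit.

For the second, fix $\rho$, use the notation \eqref{subst}, and put $V_i:=X^i\bt$ and $G_i:=1-z^{X^i}e^{\kappa_iK_i}$. Then $G_i\ge0$, because $z_ie^{\kappa_i}=h_i(z)\le1$, and
\[
G_i/s\to V_i-\eps b_iK_i\ge\rho V_i\qquad(s\downarrow0).
\]
The inequality $1-e^{-x}\ge x-x^2/2$ gives $\phi\ge\rho s-\frac12\sigma^2s^2$. As $-\log B_i^*$ is concave, it follows that $\kappa_i\le b_i(s-\phi)\le b_i(\eps s+\frac12\sigma^2s^2)$. By $e^x-1\le xe^x$ and \eqref{first}, the left-hand side of \eqref{identity} is therefore at most
\[
\sum_i\kappa_i\E[K_i(1-G_i)]
\le\rho rs+\frac{r\sigma^2s^2}{2\eps}-\sum_i\kappa_i\E[K_iG_i].
\]
For the right-hand side, note that $1/R_i^*(\phi)-1\ge1-R_i^*(\phi)$ and
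\[
\rho r_is-\tfrac12\big(r_i\sigma^2+\E[R_i^2]\big)s^2\le1-R_i^*(\phi)\le r_is.
\]
Also $z^{X^{i+1}}\ge e^{-sV_{i+1}}\ge1-sV_{i+1}$, by Jensen's inequality. So the right-hand side of \eqref{identity} is at least $\rho rs-s^2(c_0+\sum_ir_i\E[V_{i+1}])$, where $c_0:=\frac12\sum_i(r_i\sigma^2+\E[R_i^2])$.

Combine the two bounds, cancel $\rho rs$, divide by $s^2$ and let $s\downarrow0$. Fatou's lemma gives
\[
\rho\eps\sum_ib_i\E[K_iV_i]\le\frac{r\sigma^2}{2\eps}+c_0+\sum_ir_i\E[V_{i+1}].
\]
We already know that $\eps\E[V_{i+1}]\to r\delta$. Hence
\[
\limsup_{\rho\uparrow1}\ \eps^2\sum_ib_i\E[K_iV_i]
\le\tfrac12r\sigma^2+r^2\delta=\delta\,\E[T^2].
\]
Since $\eps^2b_iK_iV_i\limdist\hat\rho_i\delta T^2$, these variables are uniformly integrable by the fact above. So are the variables $\eps^2K_iX^i_j\le\eps^2K_iV_i/\bt_j$, and the second limit follows.
\end{proof}

Let $W_j$ be the time from a customer's arrival at $Q_j$, whether external or internal, until the start of its service there. Its mean now follows from Little's law.

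\begin{theorem}[{\cite[Theorem 2]{bmw}}]\label{delay}
Suppose, in addition to the assumptions of Section \ref{model}, that the switch-over times have finite second moments. For every $j$ with $\hat\gamma_j>0$,
\[
(1-\rho)\E[W_j]\to
\Big(r+\frac{\bt^{(2)}}{2\delta\bt^{(1)}}\Big)\frac{\delta_j}{\bt_j\hat\gamma_j}
\quad(\rho\uparrow1),\qquad\text{where }
\delta_j:=\bt_j\sum_{i=1}^N\hat\rho_i\,\frac{u^i_j+u^{i+1}_j}2.
\]
\end{theorem}

\begin{proof}
Let $S_j$ be the integral, over a stationary cycle, of the number of customers at $Q_j$. The mean cycle length is finite by \eqref{first}, and $K_j$ customers leave $Q_j$ in a cycle. Little's law thus gives $\E[W_j]+b_j=\E[S_j]/\E[K_j]$.

Put $d_{i,j}:=\lambda_jb_i+p_{i,j}-1_{\{i=j\}}$. Given $X^i$, the $n$th service of the visit to $Q_i$ starts with a number of customers at $Q_j$ that has mean $X^i_j+(n-1)d_{i,j}$ and is independent of the length of that service. External arrivals add $\frac12\lambda_j\E[B_i^2]$ to the mean integral over that service. The switch-over time $R_i$ contributes at most $r_i\E[X^{i+1}_j]+\frac12\lambda_j\E[R_i^2]$. Summing over $n\le K_i$ and over $i$, and using Lemma \ref{moments} for the terms of lower order, we obtain
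\[
\E[S_j]=\sum_{i=1}^Nb_i\,\E\big[K_iX^i_j+\tfrac12d_{i,j}K_i^2\big]+O(1/\eps).
\]
Because $\hat\gamma_i\hat d_{i,j}=u^{i+1}_j-u^i_j$, Lemma \ref{moments} gives $\eps^2\E[S_j]\to\E[T^2]\,\delta_j/\bt_j$ and $\eps\E[K_j]\to r\hat\gamma_j$. The ratio of these two limits is the stated expression.
\end{proof}

\begin{remark}[The constants $\delta_j$]
Written out, the constants $\delta_j$ are those of \cite[Definition 3.1]{roving}. They also agree with \cite[Lemma 1]{bmw}, once the term $\hat\lambda_i\bt_j$ printed there is read as $\hat\lambda_ib_j$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{abidini}
M.~A. Abidini, J.-P. Dorsman, and J.~Resing.
Heavy traffic analysis of a polling model with retrials and glue periods.
arXiv:1707.03876, 2017.

\bibitem{billingsley}
P.~Billingsley.
\emph{Convergence of Probability Measures}.
Wiley, second edition, 1999.

\bibitem{bmw}
M.~A.~A. Boon, R.~D. van der Mei, and E.~M.~M. Winands.
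Queueing networks with a single shared server: Light and heavy traffic.
\emph{Performance 2011}, Amsterdam. arXiv:1408.0151.

\bibitem{roving}
M.~A.~A. Boon, R.~D. van der Mei, and E.~M.~M. Winands.
Heavy traffic analysis of roving server networks.
arXiv:1611.02608, 2016.

\bibitem{boxma}
O.~J. Boxma and W.~P. Groenendijk.
Pseudo-conservation laws in cyclic-service systems.
\emph{Journal of Applied Probability}, 24:949--964, 1987.

\bibitem{bar}
A.~Braverman, J.~G. Dai, and M.~Miyazawa.
Heavy traffic approximation for the stationary distribution of a generalized Jackson network: The BAR approach.
arXiv:1510.01249, 2015.

\bibitem{coffman}
E.~G. Coffman, Jr., A.~A. Puhalskii, and M.~I. Reiman.
Polling systems in heavy traffic: A Bessel process limit.
\emph{Mathematics of Operations Research}, 23:257--304, 1998.

\bibitem{transform}
D.~Hurtado-Lange and S.~T. Maguluri.
Transform methods for heavy-traffic analysis.
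arXiv:1811.05595, 2018.

\bibitem{quine}
M.~P. Quine.
The multitype Galton--Watson process with $\rho$ near 1.
\emph{Advances in Applied Probability}, 4:429--452, 1972.

\bibitem{resing}
J.~A.~C. Resing.
Polling systems and multitype branching processes.
\emph{Queueing Systems}, 13:409--426, 1993.

\bibitem{sidi}
M.~Sidi, H.~Levy, and S.~W. Fuhrmann.
A queueing network with a single cyclically roving server.
\emph{Queueing Systems}, 11:121--144, 1992.

\bibitem{mei00}
R.~D. van der Mei.
Polling systems with switch-over times under heavy load: Moments of the delay.
\emph{Queueing Systems}, 36:381--404, 2000.

\bibitem{mei07}
R.~D. van der Mei.
Towards a unifying theory on branching-type polling systems in heavy traffic.
\emph{Queueing Systems}, 57:29--46, 2007.

\end{thebibliography}

\end{document}
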